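# Non-asymptotic tests for the diffusion coefficient with a drift-free level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test $H_0:\det\Sigma\Sigma^T\le\delta_0$ for a $d$-dimensional stochastic differential equation with a constant diffusion coefficient $\Sigma$ and an unknown drift $b(X_t)$, observed at $n+1$ times with step $\Delta$. We construct a test whose level is guaranteed, for every $n$ and $\Delta$, over all stationary reversible solutions, with no boundedness, smoothness, moment or mixing condition. Against smooth confining gradient drifts, it has the optimal separation rate $n^{-1/2}$, uniformly over bounded steps. In dimension 1, a variant keeps its level for every locally bounded drift and every starting point. It has the same rate against smooth confining drifts once $n\Delta$ is large. In dimension $d\ge2$ this is impossible: if either stationarity or reversibility is removed from the null hypothesis, no test has power above its level against any stationary alternative whose samples have a density.

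## 1 Introduction

Irregular data do not by themselves show that a system is noisy. Between two observations, a strong drift can produce the same displacement as a large noise. This paper asks when a noise level can be certified from discrete data with no quantitative information on the drift.

Let $X$ solve the stochastic differential equation (SDE)
$$dX_t=b(X_t)\,dt+\Sigma\,dW_t,\qquad X_t\in\mathbb R^d,\tag{1}$$
where the function $b$ and the constant matrix $a=\Sigma\Sigma^T$ are unknown. We observe $X_0,X_\Delta,\dots,X_{n\Delta}$ and put $T=n\Delta$. For a given $\delta_0>0$, the hypotheses are
$$H_0:\det a\le\delta_0\qquad\text{versus}\qquad H_1:\det a>\delta_0 .$$

Melnykova, Reynaud-Bouret and Samson (2023) studied this problem for fixed $n$ and $\Delta$, mainly for drifts depending only on time. For a scalar drift depending on the state, their test needs an approximation of the drift with a known error bound. Its separation rate is at best $n^{-1/2}+\Delta$, and they ask whether the loss for $\Delta\gg n^{-1/2}$ is unavoidable.

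Other procedures also restrict the drift or let the step vanish. The rank test of Jacod and Podolskij (2013) is asymptotic in $\Delta$. Non-asymptotic rank tests are given by Reiß and Winkelmann (2023) without drift, and by Steck (2026) under a Hölder bound on the drift. For fixed $\Delta$, the rate $n^{-1/2}$ is classical in parametric models (Dacunha-Castelle and Florens-Zmirou, 1986; Kessler and Sørensen, 1999).

Nonparametric methods for fixed $\Delta$ use the spectrum of the transition operator (Hansen, Scheinkman and Touzi, 1998). The risk bounds of Gobet, Hoffmann and Reiß (2004), Chorowski (2018) and Nickl (2024) rely on a bounded domain, bounds on the coefficients and the resulting mixing. A critical value derived from them would depend on these quantities. On the other hand, equilibrium correlations are known to give one-sided bounds at the population level, both on eigenvalues (Noé and Nüske, 2013) and on the diffusion coefficient (Dechant, 2019). To our knowledge, no test was known that has both a finite-sample level free of the drift and the parametric separation rate at fixed $\Delta$.

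Our first contribution is such a test, in every dimension, for stationary reversible processes (Theorem 2). Regularity is needed only for the power, as in the one-sided inference of Donoho (1988), and the test does not use the regularity constants. The main tool is a deviation inequality that is uniform over a Hilbert space of functions and needs no mixing (Theorem 1). Its proof halves the time step repeatedly. Each halving changes the statistic by a nonnegative term, plus forward and backward martingales. This combines the decomposition of Lyons and Zheng (1988) with an empirical form of reflection positivity (Osterwalder and Schrader, 1973).

Our second contribution is to determine when the equilibrium assumption can be removed. In dimension 1 it can: the level holds for every locally bounded drift and every starting point (Theorem 3). Against smooth confining drifts, the rate remains $n^{-1/2}$ for bounded $\Delta$ once $n\Delta$ exceeds a constant. For these alternatives the loss in $\Delta$ is therefore avoidable, even when the drift is unknown. In dimension $d\ge2$, neither stationarity nor reversibility can be removed (Theorem 4).

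Section 2 treats reversible processes, Section 3 general one-dimensional processes, and Section 4 the impossibility result. The longer proofs are in the Appendix.

## 2 Test for a reversible SDE

For $a\succeq0$, let $\mathcal R(a)$ be the set of laws of weak solutions of (1) on $[0,T]$ that are Markov, stationary and reversible. Reversible means that $\check X_t=X_{T-t}$ has the same law as $X$. The drift is any Borel function such that $\int_0^T|b(X_t)|dt<\infty$ almost surely.

For $a\succ0$, this class contains the process with drift $\frac12a\nabla\log\mu$ started from $\mu$, for every positive locally Lipschitz probability density $\mu$. In dimension 1 it contains every positive recurrent solution started from its invariant law.

The power is studied on a smaller class. Put $k=\lfloor d/2\rfloor+1$. For $K\ge1$, let $\mathcal A(K)$ be the set of pairs $(a,b)$ such that $b=\frac12a\nabla\log\mu\in C^k$ for a probability density $\mu$, and
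$$K^{-1}I\preceq a\preceq KI,\qquad x\cdot b(x)\le K-\frac{|x|^2}K,\qquad|\partial^\gamma b(x)|\le K(1+|x|)^K\quad(|\gamma|\le k).$$
Reversible Ornstein–Uhlenbeck processes and the usual double-well models belong to such classes. We write $\mathbb P_{a,b}$ for the stationary law and $L$ for the generator.

**Notations.** The symbol $\preceq$ is the order on symmetric matrices. Tensor products of Hilbert spaces carry the Hilbert–Schmidt norm, and $\|\cdot\|_p$ is the $L^p(\mathbb P)$ norm. The positive constants $C,c$ may change from line to line.

### 2.1 Non-centered statistic

Let $M_t=X_t-X_0-\int_0^tb(X_u)du$, and let $\check M$ be the same functional of $\check X$. Under a law in $\mathcal R(a)$, these are Brownian motions with covariance $a$ in the filtrations of $X$ and $\check X$, respectively.

**Lemma 1** (Lyons and Zheng, 1988). *Under any law in $\mathcal R(a)$, for $f,g\in C^2$ and a bounded deterministic Borel function $\epsilon$,*
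$$\int_0^T\epsilon(t)f(X_t)\circ dg(X_t)=\frac12\int_0^T\epsilon(t)(f\nabla g)(X_t)\cdot dM_t-\frac12\int_0^T\epsilon(T-t)(f\nabla g)(\check X_t)\cdot d\check M_t .$$
*In particular, $(X_{t+u}-X_t)_u$ is the average of two Brownian motions with covariance $a$.*

*Proof.* By a monotone class argument, we may take for $\epsilon$ the indicator of an interval. Itô's formula writes the Stratonovich integral as a martingale plus the time integral of $fLg+\frac12\nabla f^Ta\nabla g$. Under time reversal, the Stratonovich integral changes sign and the time integral does not. Subtract the two formulas. For the last claim take $f=1$ and $g$ linear. ∎

Define
$$\xi_i=\frac{X_{i\Delta}-X_{(i-1)\Delta}}{\sqrt\Delta},\qquad S=\frac1n\sum_{i=1}^n\xi_i\xi_i^T,\qquad z_n(\alpha)=\Big(1+\sqrt{\tfrac dn}+\sqrt{\tfrac{2\log(2/\alpha)}n}\Big)^2 .$$

**Proposition 1.** *Under any law in $\mathcal R(a)$, $S\preceq z_n(\alpha)\,a$ with probability at least $1-\alpha$. If $d=1$, one may replace $nz_n(\alpha)$ by the $(1-\alpha/2)$-quantile of $\chi^2_n$.*

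*Proof.* By Lemma 1, the matrix with rows $\xi_i^T$ equals $\frac12(\Gamma_1+\Gamma_2)a^{1/2}$, where $\Gamma_1,\Gamma_2$ are possibly dependent $n\times d$ standard Gaussian matrices. Hence $nS\preceq\max_j\|\Gamma_j\|_{\rm op}^2\,a$. Use a union bound and the inequality $\mathbb P(\|\Gamma_j\|_{\rm op}>\sqrt n+\sqrt d+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). If $d=1$, then $\|\Gamma_j\|_{\rm op}^2\sim\chi_n^2$. ∎

This already gives a test with a drift-free level, but $S$ is biased. For $d=1$ and $b(x)=-\theta x$, one has $\mathbb ES=a(1-e^{-\theta\Delta})/(\theta\Delta)$. We now remove this bias without losing the level.

### 2.2 Spectral statistics

Put $w(x)=\exp\sqrt{1+|x|^2}$. Let $\mathcal H$ be the Hilbert space of real functions with norm
$$\|f\|^2=c_d\int(1+|\omega|^2)^{k+2}\,|\widehat{f/w}(\omega)|^2d\omega,\qquad c_d=\frac{(2+\sqrt d)^2}{(2\pi)^d}\int\frac{d\omega}{(1+|\omega|^2)^{k}},$$
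where the Fourier transform is unitary. The derivative tensors of $w(x)e^{i\omega\cdot x}$ of order at most 2 are bounded by $(2+\sqrt d)(1+|\omega|^2)w(x)$. By Fourier inversion, $f(x)=\langle f,\Phi(x)\rangle$ for a $C^2$ map $\Phi:\mathbb R^d\to\mathcal H$ with
$$\|\Phi(x)\|,\ \|\nabla\Phi(x)\|,\ \|\nabla^2\Phi(x)\|\le w(x).\tag{2}$$

A *probe* is a finite family $\mathbf f=(f_j,\lambda_j)_j$ with $f_j\in\mathcal H$ and $\lambda_j\ge0$. It should be thought of as a list of candidate eigenpairs of $-L$. We write
$$f=\sum_jf_j,\qquad\vec f=(f_j)_j,\qquad\Lambda=\max_j\lambda_j,\qquad[\mathbf f]=(1+\Lambda)e^{\Lambda\Delta}\Big(\sum_j\|f_j\|\Big)^2 .$$
For $s>0$, define the symmetric matrices
$$A_{jl}(s)=\frac{s(\lambda_l-\lambda_j)}{e^{-s\lambda_j}-e^{-s\lambda_l}},\qquad B_{jl}(s)=s\lambda_j+e^{-s\lambda_j}A_{jl}(s),$$
with $A_{jl}(s)=e^{s\lambda_j}$ when $\lambda_j=\lambda_l$. Let
$$q_s(x,y)=x^TB(s)x+y^TB(s)y-2x^TA(s)y.$$
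The statistics are
$$Q(\mathbf f)=\frac1T\sum_{i=1}^nq_\Delta\big(\vec f(X_{(i-1)\Delta}),\vec f(X_{i\Delta})\big),\qquad\overline w=\frac1n\sum_{i=0}^nw(X_{i\Delta})^8,$$
$$G(\mathbf f)=\frac1{2n}\sum_{i=1}^n\Big(\nabla f\nabla f^T(X_{(i-1)\Delta})+\nabla f\nabla f^T(X_{i\Delta})\Big).$$

To see their meaning, take a single pair $(f,\lambda)$ with $f$ in the domain of $L$. The spectral theorem and the inequality $e^u\ge1+u$ give
$$\mathbb EQ=\frac2\Delta\big\langle f,(1+\lambda\Delta-e^{\Delta(\lambda+L)})f\big\rangle_\mu\le-2\langle f,Lf\rangle_\mu=\mathbb E\operatorname{tr}(aG),$$
with equality if $Lf=-\lambda f$. The next theorem is the empirical version, for all probes at once. Put
$$\kappa(a)=155\,(1+\operatorname{tr}a)\exp\big(6\sqrt{\Delta\operatorname{tr}a}+16\Delta\operatorname{tr}a\big).$$

**Theorem 1.** *Under any law in $\mathcal R(a)$, there is a random variable $Z\ge0$ with $\mathbb E[Z^2/\overline w]\le\kappa(a)^2/n$ and the following properties.*

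1. *Almost surely, for all probes,*
$$Q(\mathbf f)-\operatorname{tr}(aG(\mathbf f))\le[\mathbf f]\,Z.$$
2. *If $\mathbf f$ is a probe for which every $e^{\lambda_jt}f_j(X_t)$ is a martingale, then almost surely*
$$|Q(\mathbf f)-\operatorname{tr}(aG(\mathbf f))|\le[\mathbf f]\,Z.$$

The proof is in the Appendix. Without mixing, neither $Q$ nor $G$ need be close to its mean. The theorem controls only their difference.

### 2.3 Control of Type I and Type II errors

Let $\mathcal C_\alpha$ be the set of matrices $a'\succeq0$ such that $S\preceq z_n(\alpha/2)\,a'$ and
$$Q(\mathbf f)-\operatorname{tr}(a'G(\mathbf f))\le\kappa(a')\,[\mathbf f]\sqrt{\frac{2\overline w}{n\alpha}}\qquad\text{for every probe }\mathbf f.\tag{3}$$
Put $\underline\delta=\inf\{\det a':a'\in\mathcal C_\alpha\}$. The constraints define a closed set of pairs (data, $a'$), so $\underline\delta$ is a Borel function of the data.

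For the power we need the following lemma, proved in the Appendix.

**Lemma 2.** *Let $(a,b)\in\mathcal A(K)$. Then $\mu(w^8)+\mu(|b|^2)\le C(d,K)$, and $-L$ has discrete spectrum in $L^2(\mu)$. For every $\Lambda$ there is $C(d,K,\Lambda)$ bounding both the number of eigenvalues in $[0,\Lambda]$, counted with multiplicity, and the $\mathcal H$-norms of their $L^2(\mu)$-normalized eigenfunctions.*

**Theorem 2** (Test for a reversible SDE). *Let $\alpha,\beta\in(0,1)$, and let $\Upsilon_\alpha$ be the test that rejects $H_0$ when $\underline\delta>\delta_0$.*

1. *For all $n$, $\Delta$, $a\succeq0$ and $\mathbb P\in\mathcal R(a)$, we have $\mathbb P(\underline\delta>\det a)\le\alpha$. Thus $\Upsilon_\alpha$ has level $\alpha$ over all stationary reversible solutions.*
2. *There is $C=C(d,K,\alpha,\beta)$ such that, for all $n$, all $\Delta\le K$ and all $(a,b)\in\mathcal A(K)$,*
$$\mathbb P_{a,b}\big(\underline\delta\ge(1-C/\sqrt n)\det a\big)\ge1-\beta .$$
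*In particular, the Type II error is at most $\beta$ as soon as*
$$(1-C/\sqrt n)\det a>\delta_0.\tag{4}$$

*Proof.* By Proposition 1, Theorem 1 and Markov's inequality, $a\in\mathcal C_\alpha$ with probability at least $1-\alpha$. This proves part 1. For part 2 we may assume $n\ge d$, by taking $C\ge\sqrt d$.

*Step 1: a lower bound on $S$.* By Girsanov's theorem, the Kullback–Leibler divergence of the law of $(\xi_1,\dots,\xi_d)$ from $\mathcal N(0,a)^{\otimes d}$ is at most $\frac12d\Delta\,\mu(b^Ta^{-1}b)\le C$. An event of Gaussian probability $p$ therefore has probability at most $(C+\log2)/\log(1/p)$.

Hence, for some $c>0$, the inequality $\sum_{i\le d}\xi_i\xi_i^T\succeq cI$ fails with probability at most $\beta/8$. By stationarity and Markov's inequality, with probability at least $1-\beta/4$ it holds on at least half of the $\lfloor n/d\rfloor$ consecutive blocks of length $d$. On this event $S\succeq cI/(4d)$.

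*Step 2: reduction to one direction.* On this event, let $a'\in\mathcal C_\alpha$ satisfy $\det a'\le\det a$. Let $1-h$ be the smallest eigenvalue of $a^{-1/2}a'a^{-1/2}$. Then $h\ge0$, and $S\preceq z_n(\alpha/2)a'$ gives $1-h\ge c$. The largest eigenvalue is at most $(1-h)^{1-d}$. Consequently
$$\|a'-a\|_{\rm op}\le C_1h,\qquad\kappa(a')\le C.\tag{5}$$
Choose $v$ with $v^Tav=1$ and $v^T(a-a')v=h$. Then $|v|^2\le K$.

*Step 3: choice of the probe.* Let $F=\sum_jc_ju_j$, with $c_j\in\mathbb R^d$, be the $L^2(\mu)$ projection of $x\mapsto x$ on the orthonormal eigenfunctions $u_j$ with eigenvalues $\lambda_j\le\Lambda$. Since $Lx=b$, the spectral theorem gives
$$\mu(|\nabla F-I|^2)\le2K\mu(|b|^2)/\Lambda.$$
Let $\eta^2$ be the sample average of $|\nabla F-I|^2$, with the same weights as in $G$. Fix $\Lambda=\Lambda(d,K,\alpha,\beta)$ so large that $\eta\le\min\{1,1/(6KC_1)\}$ with probability at least $1-\beta/4$.

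Consider the probes $\mathbf f_v=((v\cdot c_j)u_j,\lambda_j)_j$. Lemma 2 gives $[\mathbf f_v]\le C|v|^2$. The trace norm of $G(\mathbf f_v)-vv^T$ is at most $(2\eta+\eta^2)|v|^2$. For the vector of Step 2, (5) then yields
$$\operatorname{tr}\big((a-a')G(\mathbf f_v)\big)\ge h-3KC_1\eta h\ge h/2.\tag{6}$$

*Step 4: conclusion.* Each $e^{\lambda_jt}u_j(X_t)$ is a martingale, by Itô's formula and $\nabla u_j\in L^2(\mu)$. So part 2 of Theorem 1 holds for all rational $v$, and by continuity for all $v$. Since $\mathbb E\overline w\le C$, with probability at least $1-\beta/2$ we have both $\overline w\le C$ and $Z\le C/\sqrt n$. Together with (3) and (5), this gives
$$\operatorname{tr}\big((a-a')G(\mathbf f_v)\big)=\big[\operatorname{tr}(aG)-Q\big]+\big[Q-\operatorname{tr}(a'G)\big]\le C/\sqrt n .$$
By (6), $h\le C/\sqrt n$. Finally, $\det a'\ge(1-h)^d\det a\ge(1-dh)\det a$. ∎

**Study of condition (4).** The rate does not depend on $\Delta\in(0,K]$, and it cannot be improved even for a known drift. Take $b(x)=-x$, $a_0=\delta_0^{1/d}I$ and $a_1=(1+h)a_0$. The two samples are centered Gaussian vectors with proportional covariances. Their divergence is
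$$\tfrac12d(n+1)\big(h-\log(1+h)\big)\le dnh^2/2.$$
By Pinsker's inequality, every test of level $\alpha$ has power at most $\alpha+h\sqrt{dn}/2$ at $a_1$.

**Remark.** Part 1 remains true if $X$ consists of $d$ coordinates of a stationary reversible SDE of any larger dimension, with $a$ the corresponding block of its diffusion matrix. The proofs are unchanged once the filtrations and conditional expectations refer to the full state.

## 3 Test for a one-dimensional SDE with arbitrary drift

Now let $d=1$, $a=\sigma^2>0$, $\delta_0=\sigma_0^2$ and $X_0=x_0$. The process may be transient. It may even explode before time $T$, in which case we do not reject. The idea is that a return to the starting point, which is visible in the data, can replace the equilibrium assumption.

Discarding at most two observations, assume $n=3m$ with $m\ge1$. Let $\widetilde\Upsilon_\alpha$ reject $H_0$ when both of the following hold:

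- the test $\Upsilon_{(\alpha/8)^2}$, applied to $X_{m\Delta},\dots,X_{2m\Delta}$, rejects;
- the observations $X_{2m\Delta},\dots,X_{3m\Delta}$ include values on both sides of $X_0$.

**Theorem 3** (1d-test with arbitrary drift). *Let $\alpha,\beta\in(0,1)$.*

1. *For all $n$ and $\Delta$, every locally bounded Borel drift, every $x_0$ and every $0<\sigma\le\sigma_0$, the test $\widetilde\Upsilon_\alpha$ rejects with probability at most $\alpha$.*
2. *There is $C=C(K,\alpha,\beta)$ such that its Type II error is at most $\beta$ whenever $(\sigma^2,b)\in\mathcal A(K)$, $|x_0|\le K$, $C/n\le\Delta\le K$ and $(1-C/\sqrt n)\sigma^2>\sigma_0^2$.*

*Proof.* We start with the Type I error. Replacing $b$ by $-x$ outside $[-R,R]$ does not change the law until the exit from this interval. Letting $R\to\infty$, it suffices to treat such drifts.

The process then has an invariant probability $\mu$ and a continuous symmetric transition density $p_t(x,y)$ with respect to $\mu$. Put $t_1=m\Delta$, let $H$ be the hitting time of $x_0$, and define
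$$\mathcal G(y)=\int_0^\infty e^{-t/t_1}p_t(y,x_0)\,dt,\qquad g(y)=\mathbb E_ye^{-H/t_1}=\frac{\mathcal G(y)}{\mathcal G(x_0)}.$$
The function $g$ takes values in $(0,1]$ and solves $Lg=g/t_1$ on each side of $x_0$. Its derivative jumps downward at $x_0$ (Itô and McKean, 1965, Chapter 4).

Since $\mu(\mathcal G)=t_1$ and $p_t(x_0,x_0)$ is nonincreasing in $t$,
$$\mu(g^2)\le\mu(g)=\frac{t_1}{\mathcal G(x_0)}\le\frac1{(1-e^{-2})\,p_{2t_1}(x_0,x_0)}.\tag{7}$$

Consider the locally bounded drift $\tilde b=b+\sigma^2g'/g$. Its speed density is proportional to $g^2\mu$, which is integrable. By the Cauchy–Schwarz inequality, its scale density $1/(g^2\mu)$ is not integrable at either end. This diffusion is therefore positive recurrent, and its stationary law $\tilde{\mathbb P}$ belongs to $\mathcal R(\sigma^2)$.

Girsanov's theorem and the Itô–Tanaka formula give, on $[0,t_1]$,
$$\frac{d\tilde{\mathbb P}_y}{d\mathbb P_y}=\frac{g(X_{t_1})}{g(y)}\,e^{-1+c\ell}\ge\frac{g(X_{t_1})}{e\,g(y)},$$
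where $c\ge0$ and $\ell$ is the local time at $x_0$.

Let $E$ be the rejection event of $\Upsilon_{(\alpha/8)^2}$ on $[0,t_1]$. If $\widetilde\Upsilon_\alpha$ rejects, the path hits $x_0$ during $[2t_1,3t_1]$. Moreover $\mathbb P_y(H\le t_1)\le e\,g(y)$. By the Markov property and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb P_{x_0}(\widetilde\Upsilon_\alpha\text{ rejects})&\le e\int p_{t_1}(x_0,y)\,\mathbb E_y[\mathbf 1_Eg(X_{t_1})]\,\mu(dy)\\&\le e^2\int p_{t_1}(x_0,y)\,g(y)\,\tilde{\mathbb P}_y(E)\,\mu(dy)\\&\le e^2\big[p_{2t_1}(x_0,x_0)\,\mu(g^2)\,\tilde{\mathbb P}(E)\big]^{1/2}.\end{aligned}$$
By (7) and Theorem 2, this is at most $e^2(1-e^{-2})^{-1/2}\alpha/8\le\alpha$.

We turn to the Type II error. On $\mathcal A(K)$ we have $L(1+x^2)\le C-c(1+x^2)$. The density of the path on $[0,1]$ with respect to the driftless process is
$$\exp\Big(\sigma^{-2}\int_{X_0}^{X_1}b-\frac12\int_0^1(\sigma^{-2}b^2+b')(X_t)\,dt\Big).$$
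It is uniformly bounded below on paths that stay in a given bounded interval, which gives a uniform minorization on compact sets. Harris' theorem (Hairer and Mattingly, 2011) then yields, uniformly on $\mathcal A(K)$,
$$\|\mathbb P_x(X_t\in\cdot)-\mu\|_{TV}\le C(1+x^2)e^{-ct}.$$

For large $n\Delta$, the law of the last two thirds of the sample is thus within $\beta/3$ of the stationary law. Under the latter, the fraction of the last third lying on either given side of $x_0$ has mean at least $c$ and variance at most $C/(n\Delta)$. So both sides are visited with probability at least $1-\beta/3$. Theorem 2, applied to the middle third with error $\beta/3$, completes the proof. ∎

## 4 Tests in dimension $d\ge2$ without equilibrium

In higher dimension, a simple curve can pass through any finite sequence of distinct points, and a drift can carry the process along it on schedule. This leads to an impossibility result of the type of Bahadur and Savage (1956).

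**Theorem 4.** *Let $d\ge2$, and fix $n$, $\Delta$ and $a_0\succ0$. Let $(Y_i)$ be a stationary sequence in $\mathbb R^d$ whose finite-dimensional laws have Lebesgue densities. For every Borel test $\varphi:(\mathbb R^d)^{n+1}\to[0,1]$,*
$$\sup\mathbb E\varphi(X_0,X_\Delta,\dots,X_{n\Delta})\ge\mathbb E\varphi(Y_0,\dots,Y_n).$$
*The supremum may be taken over either of the following classes of solutions of (1), with diffusion matrix $a_0$ and a smooth, globally Lipschitz drift:*

1. *stationary solutions, not necessarily reversible;*
2. *solutions with $b=\frac12a_0\nabla\log\mu$ for a probability density $\mu$, started from an arbitrary point.*

The proof is in the Appendix. Take $\det a_0=\delta_0$. A test of level $\alpha$ over either class then has power at most $\alpha$ against every law $\mathbb P_{a,b}$ with $(a,b)\in\mathcal A(K)$, however large $\det a$ and $n$ may be.

## 5 Conclusions

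The results are summarized below. The rates refer to the smooth confining alternatives and bounded steps of Theorems 2 and 3.

| Null hypothesis, with no bound on the drift | $d=1$ | $d\ge2$ |
|---|---|---|
| Stationary and reversible | rate $n^{-1/2}$ | rate $n^{-1/2}$ |
| Stationary | rate $n^{-1/2}$ (reversibility is automatic) | no power above the level |
| Gradient drift, arbitrary starting point | rate $n^{-1/2}$ if $n\Delta\ge C$ | no power above the level |

The critical values are explicit but conservative, and we have not studied the numerical optimization over probes. Restricting (3) to any subfamily of probes, even one chosen from the data, preserves the level. The best constant in (4), and the separation rate under a bounded departure from reversibility, are not determined here.

## A Appendix

### Proof of Theorem 1

Put $\tau=\operatorname{tr}a$, $\vartheta=\sqrt{\tau\Delta}$, $\rho=e^{2\vartheta+8\vartheta^2}$ and $w_i=w(X_{i\Delta})$. Let $(\mathcal F_t)$ be the filtration of $X$. For a Hilbert-valued random variable $N$, write
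$$\|N\|_*=\big(\mathbb E[\|N\|^2/\overline w]\big)^{1/2}.$$
The mesh $s$ ranges over $\Delta/2,\Delta/4,\dots$, and $\mathcal M_s$ is the set of odd multiples of $s$ in $[0,T]$. For $t\in\mathcal M_s$, the interval $[t-s,t+s]$ lies in a single observation interval. Define
$$\zeta_t^\pm=\Phi(X_{t\pm s})-\Phi(X_t).$$

**Step 1: moments.** Doob's inequality and Gaussian concentration give $\|\exp\sup_{u\le\Delta}|M_u|\|_{16}\le\rho$. Also $\|M_s\|_{16}\le4\sqrt{\tau s}$. By Lemma 1 and convexity, the increments of $X$ satisfy the same bounds in both time directions.

Let $w_*$ be the weight at either endpoint of the observation interval containing $t$. Since $w(y)\le w(x)e^{|y-x|}$, (2) and Hölder's inequality give
$$\|w(X_t)/w_*\|_8\le\rho,\qquad\|\zeta_t^\pm/w_*\|_8\le4\rho\sqrt{\tau s}.\tag{8}$$
The second bound also holds with $w(X_t)$ in place of $w_*$, so the conditional expectations below are well defined.

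The pairs $(X_t,X_{t+s})$ and $(X_t,X_{t-s})$ have the same law. By the Markov property,
$$\bar\zeta_t:=\mathbb E[\zeta_t^+\mid X_u,\,u\le t]=\mathbb E[\zeta_t^-\mid X_u,\,u\ge t].\tag{9}$$
By Jensen's inequality, $\bar\zeta_t$ satisfies the second bound in (8), with either endpoint.

**Step 2: a self-normalized martingale bound.** Let $N=\sum_{i=1}^nN_i$, where the $N_i/w_{i-1}^2$ are square-integrable martingale differences for $(\mathcal F_{i\Delta})$. Suppose that
$$\mathbb E[\|N_i\|^2\mid\mathcal F_{(i-1)\Delta}]\le w_{i-1}^4v_i,\qquad\|v_i\|_2\le v.$$
For $y\ge1$, the indicators $\chi_i=\mathbf 1\{\sum_{l<i}w_l^8\le ny\}$ are predictable, and they all equal 1 on $\{\overline w\le y\}$. Orthogonality and the Cauchy–Schwarz inequality give
$$\mathbb E[\|N\|^2;\ \overline w\le y]\le\mathbb E\sum_i\chi_iw_{i-1}^4v_i\le nv\sqrt y .$$
Integrating against $y^{-2}dy$ on $[1,\infty)$, and using $\overline w\ge1$, we obtain $\|N\|_*^2\le2nv$. We use two cases.

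**(a)** If $\|H(t,x)\|\le w(x)^2$, then by (8) we may take $v=\tau\Delta\rho^4$, and
$$\Big\|\int_0^TH(t,X_t)\,dM_t\Big\|_*\le\rho^2\sqrt{2\tau T}.$$

**(b)** If $h_t$ is $\mathcal F_{t+s}$-measurable and $\|h_t/w_*^2\|_4\le h$ for the left endpoint, we may take $v=h^2\Delta/(2s)$, and
$$\Big\|\sum_{t\in\mathcal M_s}\big(h_t-\mathbb E[h_t\mid\mathcal F_t]\big)\Big\|_*\le h\sqrt{T/s}.$$

Since $\overline w$ is invariant under time reversal, both bounds also hold backward in time.

**Step 3: the error terms.** For deterministic signs $\epsilon(t)$, define the following elements of $\mathcal H\otimes\mathcal H$:
$$U_s^\epsilon=\sum_{t\in\mathcal M_s}\epsilon(t)\big(\zeta_t^-\otimes\zeta_t^+-\bar\zeta_t\otimes\bar\zeta_t\big),$$
$$V_s^+=\sum_{t\in\mathcal M_s}\Phi(X_t)\otimes(\zeta_t^+-\bar\zeta_t),\qquad V_s^-=\sum_{t\in\mathcal M_s}(\zeta_t^--\bar\zeta_t)\otimes\Phi(X_t).$$
Write $U_s$ when $\epsilon\equiv1$. We have
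$$\zeta^-\otimes\zeta^+-\bar\zeta\otimes\bar\zeta=\zeta^-\otimes(\zeta^+-\bar\zeta)+(\zeta^--\bar\zeta)\otimes\bar\zeta.$$
By (9), the first term is a forward martingale difference and the second a backward one. So (8) and (b) give
$$\|U_s^\epsilon\|_*\le32\rho^2\tau\sqrt{Ts},\qquad\|V_s^\pm\|_*\le4\rho^2\sqrt{\tau T}.\tag{10}$$

Below, Lemma 1 is applied coordinatewise in an orthonormal basis of $\mathcal H$ made of smooth functions. Take $\epsilon(t)=(-1)^{\lceil t/s\rceil}$. For a dyadic mesh $u\le s$, put
$$\mathcal T_u=\sum_{i=1}^{T/u}\epsilon(iu)\,\frac{\Phi(X_{(i-1)u})+\Phi(X_{iu})}2\otimes\big(\Phi(X_{iu})-\Phi(X_{(i-1)u})\big),\qquad I_s=\mathcal T_s .$$
For $u\le s/2$, expanding gives
$$\mathcal T_{2u}-\mathcal T_u=\frac12\sum_{t\in\mathcal M_u}\epsilon(t)\big(\zeta_t^-\otimes\zeta_t^+-\zeta_t^+\otimes\zeta_t^-\big),$$
which is the antisymmetric part of $U_u^\epsilon$. As $u\to0$, the coordinates of $\mathcal T_u$ converge in probability to those of the Stratonovich integral of $\epsilon\,\Phi(X)$ against $\Phi(X)$. Lemma 1, (a) and (10) therefore give
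$$\|I_s\|_*\le\rho^2\sqrt T\big(\sqrt{2\tau}+78\tau\sqrt s\big).\tag{11}$$

The last term is a Riemann sum error, of the kind studied by Altmeyer and Chorowski (2018). Let $\phi=\sum_{p,q}a_{pq}\,\partial_p\Phi\otimes\partial_q\Phi$, so that $\|\nabla\phi\|\le2\tau w^2$. Integration by parts gives
$$I_0:=\frac\Delta2\sum_{i=1}^n\big(\phi(X_{(i-1)\Delta})+\phi(X_{i\Delta})\big)-\int_0^T\phi(X_t)\,dt=\int_0^T\epsilon_0(t)\,d\phi(X_t),$$
where $\epsilon_0(t)=t-(i-\frac12)\Delta$ on the $i$-th observation interval. By Lemma 1 and (a),
$$\|I_0\|_*\le\rho^2\tau\Delta\sqrt{2\tau T}.\tag{12}$$

Define
$$Z_s=2\|U_s\|+2s\|V_s^+\|+2s\|V_s^-\|+3s\|I_s\|,\qquad Z=\frac1T\Big(\|I_0\|+\sum_sZ_s\Big).$$
Summing the geometric series in (10)–(12),
$$\sqrt n\,\|Z\|_*\le\rho^2\big(155\tau+2\tau\vartheta+21\vartheta+129\vartheta^2\big)\le155(1+\tau)e^{2\vartheta}\rho^2=\kappa(a).$$

**Step 4: halving the mesh.** Fix a probe. Put $r_j=e^{-s\lambda_j}$ and $R=\operatorname{diag}(r_j)$. Write $A,B$ for the matrices at mesh $s$, and $A',B'$ for those at mesh $2s$.

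The matrix $A'$ is the classical Loewner matrix of the logarithm:
$$A'_{jl}=\int_0^\infty\frac{du}{(r_j^2+u)(r_l^2+u)}.$$
Hence $A'\succeq0$ and $0\le A'_{jl}\le e^{\Lambda\Delta}$. From the definitions,
$$A_{jl}=\frac{r_j+r_l}2A'_{jl},\qquad RA'R=2B-B',\qquad N_{jl}:=(A'R-A)_{jl}=\frac{s(\lambda_j-\lambda_l)}{r_j+r_l}.$$
For vectors $x,z,y$, these identities give
$$\begin{aligned}&q_s(x,z)+q_s(z,y)-q_{2s}(x,y)-2(x-Rz)^TA'(y-Rz)\\&\quad=x^T(B-B')x+y^T(B-B')y-2z^T(B-B')z+2(x+y)^TNz\\&\quad=\sum_{j,l}\gamma_{jl}\Big[\frac{z_j+y_j}2(y_l-z_l)-\frac{x_j+z_j}2(z_l-x_l)\Big],\end{aligned}\tag{13}$$
where $\gamma=2(B-B')-2N$. The last equality uses the symmetry of $B-B'$ and the antisymmetry of $N$.

We have $B_{jl}(s)=s\lambda_j+\psi(s(\lambda_l-\lambda_j))$, where $\psi(u)=u/(1-e^{-u})$ satisfies $0\le\psi'\le1$. So $|B_{jl}-B'_{jl}|\le s\Lambda$, and $|\gamma_{jl}|\le3s\Lambda e^{\Lambda\Delta}$.

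Let $Q_s$ be the statistic $Q$ computed with $q_s$ on the grid of mesh $s$, so that $Q=Q_\Delta$. Put $Y_t^\pm=\vec f(X_{t\pm s})-R\vec f(X_t)$. Summing (13) over $t\in\mathcal M_s$ gives
$$T(Q_s-Q_{2s})=2\sum_{t\in\mathcal M_s}(Y_t^-)^TA'Y_t^++\sum_{j,l}\gamma_{jl}\langle I_s,f_j\otimes f_l\rangle .$$
Let $\bar Y_t=\mathbb E[Y_t^+\mid\mathcal F_t]$. Since $Y^\pm_{t,j}=\langle f_j,\zeta_t^\pm+(1-r_j)\Phi(X_t)\rangle$,
$$\sum_{t\in\mathcal M_s}\big(Y_{t,j}^-Y_{t,l}^+-\bar Y_{t,j}\bar Y_{t,l}\big)=\big\langle U_s+(1-r_j)V_s^++(1-r_l)V_s^-,\ f_j\otimes f_l\big\rangle .$$
Using $1-r_j\le s\Lambda$, we conclude that
$$\big|T(Q_s-Q_{2s})-D_s\big|\le[\mathbf f]\,Z_s,\qquad D_s:=2\sum_{t\in\mathcal M_s}\bar Y_t^TA'\bar Y_t\ge0.\tag{14}$$

**Step 5: conclusion.** As $s\to0$, we have $A_{jl}(s)=1+O(s)$ and $B_{jl}(s)-A_{jl}(s)=O(s^2)$. Convergence of realized covariations therefore gives, in probability,
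$$Q_s\longrightarrow\frac1T\int_0^T\nabla f^Ta\nabla f(X_t)\,dt=\operatorname{tr}(aG(\mathbf f))-\frac1T\langle I_0,f\otimes f\rangle .$$
Summing (14) over $s$ proves the inequality of part 1 almost surely for the fixed probe. Both sides are continuous in the probe and $\mathcal H$ is separable, so it holds simultaneously for all probes.

Under the assumption of part 2, every $\bar Y_t$ vanishes. Then $D_s=0$, and the bound is two-sided. ∎

### Proof of Lemma 2

The assumptions give $Lw^8\le C-w^8$, hence $\mu(w^8)\le C$ by the usual Lyapunov bound. It follows that $\mu(|b|^2)\le C$. A fixed ball has mass at least $1/2$, and $\nabla\log\mu$ is uniformly bounded on each ball. So $\mu$ is uniformly bounded below on each ball.

Let $\mathcal E(z)=\frac12\mu(\nabla z^Ta\nabla z)$, with domain $H^1(\mu)$, in which $C_c^\infty$ is dense. Choose $p$ and then $R$, depending only on $d,K,\Lambda$, such that $V=(1+|x|^2)^p$ satisfies $LV\le-(\Lambda+1)V$ for $|x|\ge R$. For $z\in C_c^\infty$, integration by parts gives $\mu(-z^2LV/V)\le\mathcal E(z)$. Hence
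$$(\Lambda+1)\,\mu(z^2)\le\mathcal E(z)+C\mu(z^2\mathbf 1_{|x|\le R}),\qquad z\in H^1(\mu).\tag{15}$$
As $\Lambda$ is arbitrary, Rellich's theorem shows that $H^1(\mu)$ embeds compactly in $L^2(\mu)$. The spectrum is thus discrete.

Let $Lu=-\lambda u$, with $\lambda\le\Lambda$ and $\mu(u^2)=1$. For coefficients bounded in $C^k$, the interior elliptic estimate bounds the $H^{k+2}$ norm of $u$ on a ball by its $L^2$ norm on a larger ball (Gilbarg and Trudinger, 2001, Theorem 8.10). By Sobolev embedding, $|u|\le C_0$ for $|x|\le R$.

The function $z=(u-C_0V)_+\in H^1(\mu)$ vanishes on that ball, and
$$\mathcal E(z)=\mu\big((\lambda u+C_0LV)z\big)\le\lambda\,\mu(z^2).$$
By (15), $z=0$. The same holds for $-u$, so $|u|\le C_0V$.

Now apply the interior estimate on balls of center $x$ and radius $(1+|x|)^{-K}$. After rescaling to the unit ball, the coefficients are uniformly bounded in $C^k$. So the local $H^{k+2}$ norms of $u$ grow at most polynomially. All derivatives of $1/w$ decay exponentially, and therefore $\|u\|\le C$.

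Finally, let $u_1,\dots,u_J$ be such eigenfunctions, orthonormal in $L^2(\mu)$. Then $1=\langle u_j,\mu(u_j\Phi)\rangle\le C\|\mu(u_j\Phi)\|$. By Bessel's inequality,
$$J\le C^2\sum_j\|\mu(u_j\Phi)\|^2\le C^2\mu(w^2).\qquad∎$$

### Proof of Theorem 4

A linear change of variables reduces the proof to $a_0=I$. Fix $\varepsilon\in(0,1)$ and an integer $N\ge n/\varepsilon$. We build a diffusion that runs along a thin closed tube, which is coiled near each of $N$ points. The coil length $\ell$, the coil radius $r$ and the tube thickness $\eta$ are chosen in this order.

**Step 1: the points.** Let $\nu$ be the law on the unit ball of $\mathbb R^{d-1}$ with density proportional to $(1-|z|^2)^2$. It is a coordinate projection of the uniform law on the sphere $\mathbb S^{d+4}$.

For each integer $\ell\ge2$ and small $r$, fix a smooth simple arc of length $\ell$ in the ball $\{|x|\le r\}$. Choose it to join $-re_1$ to $re_1$ and to follow the axis near its ends. Let $\nu_{\ell,r,\eta}$ be the law of a uniform point of this arc, displaced by $\eta z$ in the normal space, with $z\sim\nu$.

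For $y=(y_1,\dots,y_N)$, put $y^{(j)}=(y_j,\dots,y_{j+n})$ and
$$\operatorname{Err}_{\ell,r,\eta}(y)=\sum_{j=1}^{N-n}\int|\varphi(y^{(j)}+x)-\varphi(y^{(j)})|\;\nu_{\ell,r,\eta}^{\otimes(n+1)}(dx).$$
By continuity of translations in $L^1_{\rm loc}$, the mean of $\operatorname{Err}_{\ell,r,\eta}(Y_1,\dots,Y_N)$ tends to 0 as $r\to0$, uniformly in $\eta\le r$. Apply Fatou's lemma twice, along sequences. We can then fix distinct points $y_1,\dots,y_N$ such that
$$\frac1{N-n}\sum_{j=1}^{N-n}\varphi(y^{(j)})\ge\mathbb E\varphi(Y),\qquad\liminf_{r\to0}\liminf_{\eta\to0}\operatorname{Err}_{\ell,r,\eta}(y)=0\quad\text{for all }\ell.\tag{16}$$

**Step 2: the tube.** Since $d\ge2$, there is a smooth simple closed curve through $y_1,\dots,y_N$, in this order, that is straight and directed along $e_1$ near each $y_j$. Let $\ell_0$ be its length. For small $r$, replace the segment of half-length $r$ around each $y_j$ by a translate of the arc of Step 1.

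Parametrize the new curve $\gamma$ by arc length on a circle $\mathbb T$. Its length lies between $N\ell$ and $N\ell+\ell_0$. Let $J_j\subset\mathbb T$ be the interval that parametrizes the $j$-th arc.

Choose a smooth periodic orthonormal normal frame $\mathbf n(\theta)$. For small $\eta$, the map $\Psi(\theta,z)=\gamma(\theta)+\eta\,\mathbf n(\theta)z$ is a diffeomorphism from $\mathbb T\times\{|z|<1\}$ onto a tube $O$. Let $\mu$ be the image under $\Psi$ of the product of the uniform law and $\nu$. Put $c=\ell/\Delta$ and $v=c\,\partial_\theta\Psi$. Then
$$\operatorname{div}(\mu v)=0,\qquad v\cdot\nabla\theta=c.$$
Both $\partial_\theta\Psi$ and $\nabla\theta=\gamma'/(\gamma'\cdot\partial_\theta\Psi)$ converge uniformly to $\gamma'$ as $\eta\to0$. We take $\eta$ so small that $\Psi$ is 2-Lipschitz and $|\nabla\theta|\le2$.

Let $\mathbb P^0$ and $\mathbb P^1$ be the laws of the diffusions in $O$ started from $\mu$, with drifts $\frac12\nabla\log\mu$ and $\frac12\nabla\log\mu+v$. The density $\mu$ vanishes quadratically at $\partial O$. So $-\log\operatorname{dist}(\cdot,\partial O)$ is a Lyapunov function near the boundary, which is never reached.

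The law $\mathbb P^0$ is reversible. The law $\mathbb P^1$ is stationary, and time reversal changes $v$ into $-v$. As in Lemma 1, the lifted angle under $\mathbb P^1$ equals $\theta_0+ct$ plus half the difference of a forward and a backward martingale increment. Doob's inequality gives
$$\mathbb E^1\sup_{t\le T}|\theta_t-\theta_0-ct|^2\le36T.$$

For $j\le N-n$, consider the disjoint events
$$E_j=\{\theta_{i\Delta}\in J_{j+i}\text{ for }0\le i\le n\}.$$
Since $\theta_0$ is uniform and $c\Delta=\ell$,
$$\mathbb P^1(E_j)\ge\frac{\ell-2\ell_0-2\sqrt\ell}{N\ell+\ell_0}-\frac{36T}\ell.$$
Similarly, a given section $\{\theta=\theta^*\}$ is visited with probability at most $(n\ell+2\sqrt\ell)/(N\ell)+36T/\ell$. Fix $\ell$ so large that $\mathbb P^1(E_j)\ge(1-\varepsilon)/N$ and this last probability is at most $2\varepsilon$.

**Step 3: a density bound independent of $r$ and $\eta$.** The measure $\mu$ is the image of the normalized volume of $\mathbb T\times\mathbb S^{d+4}$ under a 2-Lipschitz map. It inherits the Nash inequality of this compact manifold: with $D=d+5$,
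$$\mu(u^2)^{1+2/D}\le C\,\mu(|\nabla u|^2+u^2)\,\mu(|u|)^{4/D}.$$
The constant does not depend on $r$ or $\eta$. By Carlen, Kusuoka and Stroock (1987, Theorem 2.1), the transition density of $\mathbb P^0$ at time $\Delta$ with respect to $\mu$ is bounded in terms of $C,D,\Delta$ only.

Since $|v|\le2c$, the second moment of $d\mathbb P^1/d\mathbb P^0$ is at most $e^{4c^2T}$. Hence, for every function $0\le\psi\le1$ of the sample,
$$\mathbb E^1\psi\le C'\big(\mu^{\otimes(n+1)}(\psi)\big)^{1/2},$$
with $C'$ independent of $r$ and $\eta$.

Take $\psi=\sum_j\mathbf 1_{E_j}|\varphi-\varphi(y^{(j)})|$. Then $\mu^{\otimes(n+1)}(\psi)\le\operatorname{Err}_{\ell,r,\eta}(y)$. By (16), we can choose $r$, and then arbitrarily small $\eta$, with $\mathbb E^1\psi\le\varepsilon$. This gives
$$\mathbb E^1\varphi\ge\frac{1-\varepsilon}N\sum_{j=1}^{N-n}\varphi(y^{(j)})-\varepsilon\ge\mathbb E\varphi(Y)-3\varepsilon.\tag{17}$$

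**Step 4: the stationary class.** For small $h>0$, let $\chi$ be a smooth function of $z$ with values in $[0,1]$, equal to 1 for $|z|\le1-h$ and to 0 near $|z|=1$. Extend it by 0 outside $O$, and put
$$\mu_h=\chi\mu+h(1-\chi)e^{-|x|^2},\qquad b_h=\frac12\nabla\log\mu_h+\frac{\chi\mu v}{\mu_h}.$$
This drift is smooth and equals $-x$ outside a compact set. Since $\operatorname{div}(\chi\mu v)=0$, its invariant density is proportional to $\mu_h$, and it converges to $\mu$ in $L^1$ as $h\to0$.

The drift $b_h$ agrees with that of $\mathbb P^1$ on $\{|z|\le1-h\}$. Almost every path under $\mathbb P^1$ stays in one of these sets on $[0,T]$. The stationary laws therefore converge to $\mathbb P^1$ in total variation. With (17), and since $\varepsilon$ is arbitrary, this proves the claim for the first class.

**Step 5: the gradient class.** Replace $v$ by $c\nabla\theta$, keeping the initial law $\mu$. For small $\eta$, Girsanov's theorem and Pinsker's inequality show that this changes $\mathbb P^1$ by at most $\varepsilon$ in total variation. With probability at least $1-4\varepsilon$, the new path stays in a compact subset $O_0$ of $O\setminus\{\theta=\theta^*\}$.

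On the cut tube, $\theta$ has a smooth real-valued lift. Choose a smooth function $V$ on $\mathbb R^d$, equal to $\log\mu+2c\theta$ near $O_0$ and to $-|x|^2$ outside a compact set. The diffusion with drift $\frac12\nabla V$ started from $\mu$ is within $5\varepsilon$ of $\mathbb P^1$ in total variation.

By (17), some starting point $x_0$ then satisfies $\mathbb E_{x_0}\varphi\ge\mathbb E\varphi(Y)-8\varepsilon$. Since $e^V$ is integrable and $\varepsilon$ is arbitrary, this proves the claim for the second class. ∎
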